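\documentclass[runningheads,11pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Vote Delegation with Random Stakes: When Does Nobody Gain?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Can vote delegation be exactly neutral? Random delegation is known to favor the ex-ante minority when voters have equal weights, and the ex-ante majority when one voter dominates. We look for the boundary between these cases when the stakes of voters and delegators are drawn independently from one distribution. Among distributions with a finite mean or a mildly regular density, a single delegation leaves the winning probability unchanged, for every number of voters and every level of support, if and only if stakes are exponential or Mittag-Leffler. In the positive Linnik family, which contains these laws and all Gamma laws, one delegation helps the majority exactly when the shape parameter is below one, whatever the tail index. In that case every further delegation helps as well. Under positive stable stakes, any number of delegations hurts the majority. These comparisons hold in every community with at least three voters. Finally, under Pareto stakes, with a fixed level of support and sufficiently many voters, delegation helps the majority if the tail index exceeds $1/2$ and hurts it otherwise, for every number of delegators. In this family it is therefore the most unequal communities that lose from delegation.
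\end{abstract}

\section{Introduction}

Proof-of-Stake blockchains and DAOs weight votes by stake, and many let a holder who does not wish to vote pass her stake to another address. Gersbach, Schneider and Shahkar~\cite{GSS} ask which side gains from this option when preferences are private. In their model, each of $n$ voters supports alternative $A$ over $B$ independently with probability $p>1/2$, so that $A$ is the \emph{ex-ante majority}. Each of $m$ delegators abstains if delegation is prohibited, and otherwise hands her stake to a uniformly random voter. They prove that delegation weakly hurts $A$ if all voters have equal weight (\emph{EW}), and weakly helps $A$ if one voter holds more than half of the voters' weight (\emph{DW}). On this basis, and supported by simulations, they recommend delegation for highly unbalanced communities.

If delegation hurts at one extreme and helps at the other, one expects communities in between where it does neither. Which communities are these? To make the question precise, we describe a community by a stake distribution $F$, from which the stakes of voters and delegators are drawn independently. Thus delegators are neither richer nor poorer than voters. This is the position of a designer who must allow or prohibit delegation before knowing who will turn out. Let $P_m$ be the probability that $A$ wins when $m$ agents delegate, so that $P_0$ corresponds to conventional voting. We call $F$ \emph{neutral} if $P_1=P_0$ for all $n$ and $p$.

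We obtain three findings.

First, we consider the positive Linnik laws, with Laplace transform $(1+s^\alpha)^{-\theta}$. For all $n\ge3$ and $p\in(1/2,1)$, the difference $P_1-P_0$ has the sign of $1-\theta$. The index $\alpha$, which governs the size of the largest stakes, has no influence on this sign. If $\theta\le1$, every delegator after the first strictly helps $A$. For the positive stable laws, which arise as $\theta\to\infty$, any number of delegators strictly hurts $A$ (Theorem~\ref{thm:linnik}).

Second, we prove a converse. Suppose that $F$ has a finite mean, or an eventually nonincreasing density in $L^r$ for some $r>1$. If $F$ is neutral, then up to scale it is a Linnik law with $\theta=1$, that is, an exponential or a Mittag-Leffler law (Theorem~\ref{thm:neutral}).

Third, for Pareto stakes with tail index $\alpha$, fixed $p$ and large $n$, we determine the sign of $P_m-P_0$ for all $m\ge1$ simultaneously. It is negative for $\alpha\le1/2$ and positive for $\alpha>1/2$ (Theorem~\ref{thm:pareto}).

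The practical implication is that imbalance alone is not a reason to allow delegation. A dominant voter can be present with probability arbitrarily close to one while a delegation is, on average, beneficial, neutral or harmful. Our results concern the sign of the effect. Its size can be small, as we point out after the respective proofs.

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:linnik}, \ref{sec:neutral} and~\ref{sec:pareto} prove the three theorems, and Section~\ref{sec:concl} concludes.

\section{Related Literature}\label{sec:lit}

The closest work is \cite{GSS} and its predecessor by Gersbach, Mamageishvili and Schneider~\cite{GMS}, who show that random delegation favors the minority when every agent has one vote. The result for equal weights is related to the optimality of simple majority among equally competent voters, due to Nitzan and Paroush~\cite{NP}. The two comparison theorems of \cite{GSS} rest on the fact that \emph{EW} maximizes and \emph{DW} minimizes the winning probability over all weight vectors. No such argument is available between the extremes, where some delegations help and others hurt.

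Kahng et al.~\cite{KMP} and Caragiannis and Micha~\cite{CM} show that delegation to better-informed agents can lower accuracy. Halpern et al.~\cite{HHJ} give positive results for random transitive delegation, using P\'olya urns among other tools. Gilbert et al.~\cite{GSSSY} study correlated votes, and Strnad~\cite{Str} compares delegation with partial abstention in DAOs. These papers concern differences in information, whereas our agents differ only in stake. Voting games with random weights have been studied with a view to power indices by Filmus et al.~\cite{FOS} and Boratyn et al.~\cite{BKS}. The latter draw weights uniformly from the simplex, which amounts to exponential stakes. To our knowledge, the question of neutral stake distributions has not been raised before.

We use the name Mittag-Leffler in the sense of Pillai~\cite{Pil}. These laws are known to be preserved, up to scale, by geometric summation; see Bunge~\cite{Bun}. Their neutrality is a close relative of this fact and of the classical link between Beta laws and P\'olya urns. The converse requires a different argument, because neutrality constrains only the probabilities that one sum of stakes exceeds another. For a finite mean, we reduce it to the equation of Puri and Rubin~\cite{PR}, which the theorem of Lau and Rao~\cite{LR} solves. The facts we need about stable and Linnik laws are in Lamperti~\cite{Lam} and James~\cite{Jam}. For Pareto stakes with a finite mean, we use the single-big-jump principle (see Denisov et al.~\cite{DDS}) and the truncation method of Fuk and Nagaev~\cite{FN}. Heavy tails are also known to reverse the benefits of portfolio diversification, where the critical index is $1$; see Ibragimov~\cite{Ibr}.

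\section{The Model}\label{sec:model}

There are $n\ge3$ voters and $m\ge0$ delegators, and we write $N=n+m$. Every stake has distribution $F$ on $(0,\infty)$. Each voter supports $A$ with probability $p\in(1/2,1)$, and each delegator gives her stake to a uniformly random voter. All stakes, preferences and choices are independent. The alternative with more stake wins, and a fair coin breaks ties. Rescaling $F$ changes nothing.

Let $X,X'$ be independent stakes, and let $L(s)=\E e^{-sX}$, $\varphi(u)=\E e^{iuX}$ and $\bar F(x)=\Pr[X>x]$. Let $S_k$ and $S'_l$ be independent sums of $k$ and $l$ stakes, and define
\[
Z_{k,l}=S_k-S'_l,\qquad \rho(k,l)=\E\sgn Z_{k,l}.
\]
The Dirichlet integral gives, as an improper integral,
\begin{equation}\label{eq:inv}
\rho(k,l)=\frac2\pi\int_0^\infty \Im\big(\varphi(u)^k\,\bar\varphi(u)^l\big)\,\frac{du}{u}.
\end{equation}

Suppose that $k$ voters support $A$ and $l=n-k$ support $B$, and put $q=k/n$. The number of stakes cast for $A$ is $J_m=k+H_m$, where $H_m\sim\mathrm{Bin}(m,q)$. With $\rho_m(k,l)=\E\rho(J_m,N-J_m)$, we have
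\begin{equation}\label{eq:P}
2P_m-1=\sum_{k+l=n}\binom nk p^k(1-p)^l\rho_m(k,l).
\end{equation}
Since $\rho_m(l,k)=-\rho_m(k,l)$ and $\rho_m(n,0)=1$,
\begin{equation}\label{eq:pair}
2(P_m-P_{m'})=\sum_{\substack{k+l=n\\k>l\ge1}}\binom nk\big[p^k(1-p)^l-p^l(1-p)^k\big]\big[\rho_m(k,l)-\rho_{m'}(k,l)\big].
\end{equation}
This sum is nonempty, and its first bracket is positive. Two antisymmetric functions control the second bracket:
\begin{align*}
\gamma(k,l)&=k\rho(k+1,l)+l\rho(k,l+1)-(k+l)\rho(k,l),\\
\delta(k,l)&=2\rho(k+1,l+1)-\rho(k+2,l)-\rho(k,l+2).
\end{align*}
In particular, $\rho_1-\rho_0=\gamma/n$.

\begin{example}
For $n=3$, equation~\eqref{eq:pair} reads $P_1-P_0=\frac12p(1-p)(2p-1)\gamma(2,1)$, where $\gamma(2,1)=2\rho(3,1)-3\rho(2,1)$. A dominant voter exists with probability $\frac32(1-\rho(2,1))$. Table~\ref{tab:ex} evaluates these quantities, using \eqref{eq:G} and \eqref{eq:beta} below. As dominance becomes more likely, the effect of delegation changes sign twice.
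\end{example}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
Stakes & $\rho(2,1)$ & $\rho(3,1)$ & Prob.\ of \emph{DW} & $\gamma(2,1)$\\ \hline
Equal & $1$ & $1$ & $0$ & $-1$\\ \hline
Exponential & $1/2$ & $3/4$ & $0.75$ & $0$\\ \hline
Gamma, shape $1/2$ & $\sqrt2-1$ & $2/\pi$ & $\approx0.879$ & $\approx+0.031$\\ \hline
Stable, index $1/2$ & $\frac4\pi\arctan\frac13$ & $\frac4\pi\arctan\frac12$ & $\approx0.886$ & $\approx-0.048$\\ \hline
\end{tabular}
\caption{The effect of one delegator on three voters.}\label{tab:ex}
\end{table}

The next two lemmas hold for every $F$.

\begin{lemma}\label{lem:step}
For $k+l=n$ and $m\ge0$, with the last term omitted if $m=0$,
\[
N\big[\rho_{m+1}(k,l)-\rho_m(k,l)\big]=\E\gamma(J_m,N-J_m)+mq(1-q)\,\E\delta(J_{m-1},N-1-J_{m-1}).
\]
\end{lemma}
\begin{proof}
We have $\rho_{m+1}=\E[q\rho(J_m+1,N-J_m)+(1-q)\rho(J_m,N-J_m+1)]$ and $Nq=J_m-(H_m-mq)$. Hence the left-hand side equals $\E\gamma(J_m,N-J_m)-\E[(H_m-mq)D(H_m)]$, where
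\[
D(h)=\rho(k+h+1,l+m-h)-\rho(k+h,l+m-h+1).
\]
Writing $H_m$ as a sum of $m$ indicators gives
\[
\E[(H_m-mq)D(H_m)]=mq(1-q)\,\E[D(H_{m-1}+1)-D(H_{m-1})].
\]
Finally, $D(h+1)-D(h)=-\delta(k+h,l+m-1-h)$.\qed
\end{proof}

\begin{lemma}\label{lem:refl}
Let $k>l\ge1$. Then $\Pr[J_m=j]\ge\Pr[J_m=N-j]$ for all $j>N/2$, strictly for $j=k+m$. Consequently, $\E h(J_m,N-J_m)>0$ for every antisymmetric $h$ with $h(j,j')>0$ whenever $j>j'\ge1$.
\end{lemma}
\begin{proof}
Let $r=2j-N>0$. There is nothing to prove unless $\Pr[J_m=N-j]>0$. In that case $N-j\ge k$, so $k\le j\le k+m$, and
\[
\frac{\Pr[J_m=j]}{\Pr[J_m=N-j]}=\binom m{j-k}\binom m{j-l}^{-1}\Big(\frac q{1-q}\Big)^r.
\]
The numbers $j-k$ and $j-l$ are at distances $|r-(k-l)|/2$ and $(r+k-l)/2$ from $m/2$, so the ratio is at least one. For $j=k+m$ we have $N-j=l<k$, and hence $\Pr[J_m=N-j]=0<\Pr[J_m=j]$. The last claim follows by pairing $j$ with $N-j$.\qed
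\end{proof}

\section{Delegation under \emph{Linnik} Distributions}\label{sec:linnik}

For $0<\alpha\le1$ and $0<\theta<\infty$, the positive Linnik law $F_{\alpha,\theta}$ has Laplace transform $(1+s^\alpha)^{-\theta}$. For $\alpha=1$ it is the Gamma law of shape $\theta$, and for $\alpha<1$ it has a power tail of index $\alpha$. The laws $F_{\alpha,1}$ are the \emph{Mittag-Leffler laws}, and $F_{1,1}$ is exponential. We write $F_{\alpha,\infty}$ for the positive stable law with Laplace transform $e^{-s^\alpha}$. It is the limit of $F_{\alpha,\theta}$ after rescaling, and $F_{1,\infty}$ is \emph{EW}.

\begin{theorem}\label{thm:linnik}
Let $F=F_{\alpha,\theta}$, $n\ge3$ and $p\in(1/2,1)$.
\begin{enumerate}
\item[(i)] If $\theta<1$, then $P_0<P_1<P_2<\cdots$.
\item[(ii)] If $\theta=1$, then $P_0=P_1<P_2<\cdots$.
\item[(iii)] If $1<\theta<\infty$, then $P_1<P_0$, but $P_m>P_0$ for all sufficiently large $m$.
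\item[(iv)] If $\theta=\infty$ and $\alpha<1$, then $P_m<P_0$ for all $m\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T,T'$ be independent with law $F_{\alpha,\infty}$. For $s,t>0$, Lamperti's formula for the law of $T/T'$ (see \cite{Lam} and \cite[Proposition 2.3]{Jam}) can be written as
\begin{equation}\label{eq:G}
\E\sgn(s^{1/\alpha}T-t^{1/\alpha}T')=G_\alpha\Big(\frac{s-t}{s+t}\Big),\qquad G_\alpha(y)=\frac2{\pi\alpha}\arctan\Big(y\tan\frac{\pi\alpha}2\Big),
\end{equation}
with $G_1=\sgn$. The function $G=G_\alpha$ is odd, and for $\alpha<1$ its derivative is strictly decreasing on $[0,1]$. For $\theta<\infty$, Laplace transforms show that $S_k$ has the law of $U^{1/\alpha}T$, where $U$ is an independent Gamma variable of shape $\theta k$. Hence, for $k,l\ge1$,
\begin{equation}\label{eq:beta}
\rho(k,l)=\E G(2\xi-1),\qquad \xi\sim\mathrm{Beta}(\theta k,\theta l).
\end{equation}
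Throughout the proof, $k>l\ge1$ and $q=k/(k+l)$.

\medskip\noindent\emph{Step 1: for $\theta<\infty$, $\gamma(k,l)$ has the sign of $1-\theta$.}
Let $a=\theta k$ and $b=\theta l$, and let $f$ be the $\mathrm{Beta}(a,b)$ density. The mixture $q\,\mathrm{Beta}(a+\theta,b)+(1-q)\,\mathrm{Beta}(a,b+\theta)$ has density $rf$, where $r(x)=c_1x^\theta+c_2(1-x)^\theta$ and
\[
c_1=\frac{\Gamma(a+b+\theta)}{\Gamma(a+b+1)}\,\frac{\Gamma(a+1)}{\Gamma(a+\theta)},\qquad c_2=\frac{\Gamma(a+b+\theta)}{\Gamma(a+b+1)}\,\frac{\Gamma(b+1)}{\Gamma(b+\theta)}.
\]
Thus $\gamma(k,l)=(k+l)\int_0^1G(2x-1)(r(x)-1)f(x)\,dx$. If $\theta=1$, then $r\equiv1$ and $\gamma(k,l)=0$.

Otherwise put $g=\sgn(1-\theta)(r-1)$, a strictly concave function. Both $f$ and $rf$ are probability densities with mean $q$, so
\begin{equation}\label{eq:mom}
\int_0^1g(x)f(x)\,dx=\int_0^1xg(x)f(x)\,dx=0.
\end{equation}
Hence $g$ changes sign at least twice. By concavity, there are $0<x_1<x_2<1$ such that $g>0$ on $(x_1,x_2)$ and $g<0$ outside $[x_1,x_2]$. Since $\Gamma$ is strictly log-convex and $a>b$, the difference $c_1-c_2$ has the sign of $1-\theta$. Therefore $g(x)>g(1-x)$ for $x>1/2$, which implies $x_2>1/2$. Note also that $f(x)/f(1-x)=(x/(1-x))^{a-b}$ exceeds one and is strictly increasing on $(1/2,1)$.

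For $x\in[1/2,1)$ define
\[
D(x)=g(x)f(x)-g(1-x)f(1-x),\qquad Q(x)=\int_x^1D(t)\,dt.
\]
We must show that $\int_{1/2}^1G(2x-1)D(x)\,dx>0$. Let $x_0=\max(x_1,1/2)$, and consider three ranges.
\begin{itemize}
\item If $1/2\le x\le x_1$, then \eqref{eq:mom} gives $Q(x)=-\int_0^xgf-\int_0^{1-x}gf>0$.
\item If $x_0<x\le x_2$, then $g(x)\ge0$, so $D(x)\ge(g(x)-g(1-x))f(1-x)>0$.
\item If $x_2\le x<1$, then $g(1-x)<g(x)\le0$. The ratio $R(x)=g(x)/g(1-x)$ lies in $[0,1)$, and $R(x_2)=0$. For $\lambda\in[0,1)$, the inequality $R(x)\le\lambda$ means $g(x)-\lambda g(1-x)\ge0$. Up to an additive constant, this function is
\[
\sgn(1-\theta)\big[(c_1-\lambda c_2)x^\theta+(c_2-\lambda c_1)(1-x)^\theta\big].
\]
The two coefficients have a positive sum. If both are nonnegative, the function is concave, and otherwise it is monotone. So each set $\{R\le\lambda\}$ is an interval containing $x_2$, and $R$ is nondecreasing. Here $D(x)$ has the sign of $1-R(x)f(x)/f(1-x)$, which is strictly decreasing.
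\end{itemize}
On $(x_0,1)$, therefore, $Q$ first strictly decreases and then, possibly, strictly increases, ending at $Q(1)=0$. Moreover, $\int_{1/2}^1Q=\int_0^1(x-\frac12)g(x)f(x)\,dx=0$ by \eqref{eq:mom}. Together with the first range, this gives an $x^*\in(1/2,1)$ such that $Q>0$ on $[1/2,x^*)$ and $Q<0$ on $(x^*,1)$. For $\alpha=1$, the required integral is $Q(1/2)>0$. For $\alpha<1$, integration by parts and $\int_{1/2}^1 Q=0$ show that it equals
\[
2\int_{1/2}^1\big[G'(2x-1)-G'(2x^*-1)\big]Q(x)\,dx>0.
\]

\medskip\noindent\emph{Step 2: for $\theta\le1$, $\delta(k,l)>0$.}
In this case $F$ has a strictly decreasing density $f_X$. This is clear for $\alpha=1$, and for $\alpha<1$ the law is a scale mixture of exponentials \cite[Proposition 2.8]{Jam}. Call a function \emph{peaked} if it is even and strictly decreasing on $(0,\infty)$. The density $\int_0^\infty f_X(t)f_X(t+|x|)\,dt$ of $X-X'$ is peaked. If $h$ is a peaked density and $c>0$, then $t\mapsto\int_{t-c}^{t+c}h$ is peaked. Since peaked densities are mixtures of centered uniform densities, they are closed under convolution. Thus $Z_{l,l}$ has a peaked density, and $t\mapsto\Pr[|Z_{l,l}+t|<c]$ is peaked for each $c>0$.

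Now $\rho(j+1,j')-\rho(j,j'+1)=2\Pr[|Z_{j,j'}|<X]$. With all terms independent, it follows that
\[
\delta(k,l)=2\Pr\big[|Z_{l,l}+S_{k-l}-X'|<X\big]-2\Pr\big[|Z_{l,l}+S_{k-l}+X'|<X\big].
\]
This is positive because $|S_{k-l}-X'|<S_{k-l}+X'$.

Steps 1 and 2, Lemmas~\ref{lem:step} and~\ref{lem:refl}, and equation~\eqref{eq:pair} prove (i), (ii) and the first part of (iii).

\medskip\noindent\emph{Step 3: stable stakes, and many delegators.}
Let $\alpha<1$ and $y=2q-1$. Suppose that $Y\in[-1,1]$ has mean $y$ and that $\Pr[Y\in\cdot\,]-\Pr[-Y\in\cdot\,]$ is a nonnegative measure on $(0,1]$. Complete this measure by an atom at $0$ to the law of a variable $Y^+$. Odd functions have the same expectation at $Y$ and at $Y^+$. Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
\E G(Y)=\E G(Y^+)<G(y)\quad\text{unless $Y^+$ is constant.}
\end{equation}

For $\theta=\infty$, equation~\eqref{eq:G} gives $\rho_0(k,l)=G(y)$ and $\rho_m(k,l)=\E G(Y)$ with $Y=2J_m/N-1$. By Lemma~\ref{lem:refl}, inequality \eqref{eq:jensen} applies, and for $m\ge1$ the variable $Y^+$ has an atom at $(k-l+m)/N>y$. By \eqref{eq:pair}, this proves (iv).

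For $\theta<\infty$, a $\mathrm{Beta}(\theta J_m,\theta(N-J_m))$ variable tends to $q$ in probability as $m\to\infty$, so $\rho_m(k,l)\to G(y)$. We have $\rho_0(k,l)<G(y)$, by \eqref{eq:jensen} with $Y=2\xi-1$ if $\alpha<1$, and because $G(y)=1$ if $\alpha=1$. This completes (iii).\qed
\end{proof}

Each of these behaviors occurs arbitrarily close to the \emph{DW} case.

\begin{corollary}\label{cor:dw}
Fix $n\ge3$, $\theta\in(0,\infty]$ and $\varepsilon>0$. For all sufficiently small $\alpha$, under $F_{\alpha,\theta}$ a dominant voter exists before delegation with probability at least $1-\varepsilon$.
\end{corollary}
\begin{proof}
The probability equals $\frac n2(1-\rho(n-1,1))$. As $\alpha\to0$, we have $G_\alpha(y)\to y$ uniformly on $[-1,1]$, and hence $\rho(n-1,1)\to(n-2)/n$.\qed
\end{proof}

This is consistent with the \emph{DW} theorem of \cite{GSS}. Conditional on a dominant voter, delegation weakly helps $A$. Under stable stakes, however, this gain is outweighed by the loss in the rare event that nobody dominates. Both vanish as $\alpha\to0$.

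\section{Delegation under \emph{Neutral} Distributions}\label{sec:neutral}

By Theorem~\ref{thm:linnik}, the Mittag-Leffler laws are neutral. We now show that a large nonparametric class contains no other neutral law. Call $F$ \emph{regular} if at least one of the following holds:
\begin{itemize}
\item $F$ has a finite mean (it may be discrete or singular);
\item $F$ has a density that lies in $L^r$ for some $r>1$ and is nonincreasing for large arguments.
\end{itemize}

\begin{theorem}\label{thm:neutral}
A regular $F$ satisfies $P_1=P_0$ for all $n\ge3$ and $p\in(1/2,1)$ if and only if
\[
L(s)=\frac1{1+cs^\alpha}\qquad\text{for some $c>0$ and $0<\alpha\le1$.}
\]
In particular, the exponential laws are the only neutral laws with a finite mean.
\end{theorem}

\begin{proof}
Sufficiency is part of Theorem~\ref{thm:linnik}(ii). Conversely, let $F$ be neutral. The polynomials $p^k(1-p)^{n-k}$ are linearly independent, so \eqref{eq:P} gives $\gamma(k,l)=0$ for $k+l\ge3$. For $k+l\le2$ this holds trivially.

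\medskip\noindent\emph{Case 1: $\mu=\E X<\infty$.}
Start a P\'olya urn with $k,l\ge1$ balls of two colors. Since $\gamma\equiv0$, the value of $\rho$ at the composition of the urn is a bounded martingale. The share of the first color converges to some $\xi\sim\mathrm{Beta}(k,l)$, and by the law of large numbers the martingale converges to $\sgn(2\xi-1)$. Hence $\rho(k,l)=\E\sgn(2\xi-1)$. By \eqref{eq:beta}, the function $\rho$ is the same as for exponential stakes.

In particular $\rho(k,1)=1-2^{1-k}$, so $X$ is not constant. By Markov's inequality,
\[
\tfrac12\Pr[X>2k\mu]\le\Pr[X>S_k]\le2^{-k}.
\]
Thus $M(s)=\E e^{sX}$ is finite near $0$, and $K=\log M$ satisfies $K''(0)>0$. For $q$ near $1/2$, the minimum
\[
I(q)=\min_s\{qK(-s)+(1-q)K(s)\}
\]
is attained at the solution $s(q)$ of $q=K'(s)/(K'(s)+K'(-s))$. The map $q\mapsto s(q)$ is an increasing diffeomorphism from a neighborhood of $1/2$ onto a neighborhood of $0$.

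Let $q=k/(k+l)$ be slightly above $1/2$. Cram\'er's theorem, applied to sums of $j$ copies of $Z_{k,l}$, shows that both $\Pr[Z_{jk,jl}<0]$ and $\Pr[Z_{jk,jl}\le0]$ equal $\exp(j(k+l)I(q)+o(j))$. Since $(1-\rho(jk,jl))/2$ lies between them, $I(q)$ takes the same value as for exponential stakes:
\[
I(q)=-q\log(2q)-(1-q)\log(2-2q).
\]
By continuity, this holds for all real $q$ slightly above $1/2$. The envelope identity $I'(q)=K(-s(q))-K(s(q))$ then gives $M(-s(q))=1/(2q)$ and $M(s(q))=1/(2-2q)$. Hence, for $s$ near $0$,
\[
M(s)M(-s)=\tfrac12\big(M(s)+M(-s)\big).
\]
So $X-X'$ is distributed as $X$ with an independent fair sign. It follows that $\Pr[X=X']=0$, so that $F$ has no atoms, and that
\[
\bar F(x)=2\int\bar F(x+t)\,F(dt)\qquad(x\ge0).
\]
The theorem of Lau and Rao~\cite{LR} states the following. If $\tau$ is a $\sigma$-finite measure on $(0,\infty)$, then every nonnegative locally integrable solution of $h(x)=\int h(x+t)\,\tau(dt)$, $x\ge0$, is almost everywhere the product of an exponential function and a function having each point of the support of $\tau$ as a period. Here $\bar F$ is continuous and the support of $F$ is uncountable, so the periodic factor is constant. Thus $F$ is exponential.

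\medskip\noindent\emph{Case 2: $\E X=\infty$.}
Now $F$ has a density $f\in L^r$ that is bounded and nonincreasing on some $[x_0,\infty)$. We show that neutrality forces the curve $1/\bar\varphi(u)-1$ to run along a ray, and then determine its speed.

\smallskip\noindent\emph{Step 1: properties of $\varphi$.}
Write $f=f_1+f_2$, where $f_2(x)=f(\max(x,x_0))$ for $x>0$, so that $f_1$ is integrable with compact support. Almost everywhere, $f_2(x)=\tau((x,\infty))$ for a finite measure $\tau$ with $\int t\,\tau(dt)<\infty$ and $\int t^2\tau(dt)=\infty$. Then
\[
\varphi(u)=\int e^{iux}f_1(x)\,dx+\int\frac{e^{iut}-1}{iu}\,\tau(dt),
\]
so $\varphi$ is continuously differentiable on $(0,\infty)$. By Fatou's lemma,
\[
\frac{\Im\varphi(u)}u=O(1)+\int\frac{1-\cos ut}{u^2}\,\tau(dt)\longrightarrow\infty\qquad(u\downarrow0).
\]
Hence $\Im\varphi>0$ on some interval $(0,u_0]$. The integrals $\int_\eta^{u_0}\sin(ux)\,du/u$ are bounded uniformly in $\eta$ and $x$, so $\int_0^{u_0}\Im\varphi(u)\,du/u<\infty$. By the Hausdorff--Young inequality, some power of $|\varphi|$ is integrable, and H\"older's inequality gives $\int_{u_0}^\infty|\varphi(u)|\,du/u<\infty$. Therefore $C_0=\int_0^\infty|\Im\varphi(u)|\,du/u$ is finite.

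\smallskip\noindent\emph{Step 2: neutrality as an invariance.}
For a smooth function $h$ on the plane, define
\[
\Lambda(h)=\int_0^\infty\big[h(\varphi(u))-h(\bar\varphi(u))\big]\frac{du}u,\qquad Vh=z(z-1)\,\partial_zh+\bar z(\bar z-1)\,\partial_{\bar z}h.
\]
Then $|\Lambda(h)|\le2C_0\sup_{|z|\le1}|\nabla h|$. By \eqref{eq:inv}, $\Lambda(z^k\bar z^l)=i\pi\rho(k,l)$, and so $\Lambda(V(z^k\bar z^l))=i\pi\gamma(k,l)=0$. Polynomials in $z,\bar z$ approximate $h$ and its derivatives up to order two uniformly on the unit disc. Hence $\Lambda(Vh)=0$ for every smooth $h$.

In the coordinate $w=1/z-1$ we have $V=w\partial_w+\bar w\partial_{\bar w}$. If $w=e^{t+i\vartheta}$, this is $\partial_t$. Choose $\varepsilon\in(0,1)$ with $\sup_{u\ge u_0}|\varphi(u)|\le1/(1+\varepsilon)$, which is possible because $F$ has a density. Put
\[
\Omega=\{w:|w|<\varepsilon,\ \Im w>0\},\qquad w(u)=1/\bar\varphi(u)-1\quad(0\le u\le u_0).
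\]
Then $w(0)=0$, $|w(u_0)|\ge\varepsilon$, and $\Im w(u)>0$ for $u>0$. Let $\nu$ be the restriction to $\Omega$ of the image of $du/u$ under $w(\cdot)$. It is a locally finite positive measure with support $\mathcal C=w((0,u_0))\cap\Omega$.

Take $h(z)=\psi(1/z-1)$, where $\psi$ is smooth with compact support in $\Omega$. Only the points $\bar\varphi(u)$ with $u<u_0$ contribute to $\Lambda(Vh)$, and so $\int\partial_t\psi\,d\nu=0$. As $\psi$ is arbitrary,
\begin{equation}\label{eq:prod}
\nu=dt\otimes\sigma(d\vartheta)
\end{equation}
for some locally finite measure $\sigma$ on $(0,\pi)$. The same holds for any smaller $u_0$, with a corresponding $\varepsilon$.

By \eqref{eq:prod}, $\mathcal C$ is a union of full radii of $\Omega$. It has area zero, since $w(\cdot)$ is continuously differentiable on $(0,u_0)$. Take an interval $(0,u_1)$ that is mapped into $\Omega$. If $\arg w(u)$ were not constant there, it would take an interval of values, and $\mathcal C$ would contain a sector. Hence $\arg w(u)=\vartheta_0$ for all small $u>0$, for some $\vartheta_0\in(0,\pi)$.

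\smallskip\noindent\emph{Step 3: identifying $L$.}
Let $\alpha=2\vartheta_0/\pi$. For small $s\ne0$ with $\Re s\ge0$, both $L(s)$ and $1-L(s)$ have positive real part. With principal logarithms, set
\[
g(s)=\log(1-L(s))-\log L(s)-\alpha\log s.
\]
Then $\Im g$ is bounded. It vanishes on the imaginary axis, because $1/L(iu)-1=w(u)$ and $L(\bar s)=\overline{L(s)}$. By Schwarz reflection, $g$ extends holomorphically to a punctured disc around $0$. The singularity is removable, since $\Im g$ is bounded.

Consequently $|w(u)|=u^\alpha e^{g(iu)}$ is strictly increasing for small $u$. Decrease $u_0$ so that $w(\cdot)$ maps $(0,u_0]$ injectively into the ray of angle $\vartheta_0$. Then \eqref{eq:prod} gives a constant $\kappa>0$ such that
\[
\log(u'/u)=\kappa\log\big(|w(u')|/|w(u)|\big)\qquad\text{for all small }0<u<u'.
\]
Letting $u\to0$ shows that $\kappa\alpha=1$, and then $g(iu)$ is constant for small $u>0$. By the identity theorem, $g$ is a real constant $\log c$, and $L(s)(1+cs^\alpha)=1$ for all $\Re s>0$. Finally, $\E X=\infty$ forces $\alpha<1$.\qed
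\end{proof}

Combining Theorem~\ref{thm:neutral} with Theorem~\ref{thm:linnik}(ii) shows that neutrality cannot be extended to a second delegator.

\begin{corollary}
No regular $F$ satisfies $P_0=P_1=P_2$ for all $n\ge3$ and $p\in(1/2,1)$.
\end{corollary}

\begin{remark}
Suppose instead that delegation is transitive, and that each delegator in turn chooses uniformly among the voters and the earlier delegators. The numbers of stakes on the two sides then form a P\'olya urn, along which $\rho$ is a martingale whenever $\gamma\equiv0$. Under this protocol, the laws in Theorem~\ref{thm:neutral} are exactly the regular laws for which delegation has no effect for all $n$, $p$ \emph{and} $m$.
\end{remark}

\section{Asymptotic Behavior under \emph{Pareto} Distributions}\label{sec:pareto}

We turn to the standard model of concentrated wealth, $\bar F(x)=x^{-\alpha}$ for $x\ge1$, with density $f(x)=\alpha x^{-\alpha-1}$. For fixed $n$, the voters' weights approach \emph{EW} as $\alpha\to\infty$ and \emph{DW} as $\alpha\to0$. One might therefore expect delegation to help for small $\alpha$ and to hurt for large $\alpha$. In large communities the opposite is true.

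\begin{theorem}\label{thm:pareto}
Let $F$ be Pareto with index $\alpha>0$, and let $p\in(1/2,1)$. There is an $n_0=n_0(\alpha,p)$ such that, for all $n\ge n_0$ and all $m\ge1$,
\[
P_m<P_0\quad\text{if }\alpha\le\tfrac12,\qquad\qquad P_m>P_0\quad\text{if }\alpha>\tfrac12.
\]
\end{theorem}

\begin{proof}
Fix a compact interval $\mathcal I\subset(1/2,1)$ with $p$ in its interior. We estimate $\Delta_m=\rho_{m+1}(k,l)-\rho_m(k,l)$ as $n\to\infty$, uniformly in $q=k/n\in\mathcal I$ and $m\ge0$. Put $y=2q-1$. The letter $c$ denotes positive constants depending only on $\alpha$, $p$ and $\mathcal I$.

Call a pair $(j,j')$ with $j+j'\in\{N-1,N\}$ \emph{typical} if $|j/(j+j')-q|\le N^{-1/4}$. By Hoeffding's inequality, the random pairs in Lemma~\ref{lem:step} are typical except with probability $O(e^{-\sqrt N})$. Since $|\gamma|\le2N$ and $|\delta|\le4$, the other pairs are negligible in every estimate below. From now on, $(j,j')$ is typical.

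We will need the density $f_Z$ of $Z=Z_{j,j'}$. Let $Y=Z_{j,j'-1}$, and let $X^*$ be the largest of the $j'-1$ stakes subtracted in $Y$. Singling out the largest stake on the side of $B$ gives the continuous version
\begin{equation}\label{eq:dens}
f_Z(z)=j'\,\E\big[f(Y-z);\,Y-z\ge X^*\big].
\end{equation}

\medskip\noindent\emph{Step 1: an identity.}
From $\varphi(u)=\alpha u^\alpha\int_u^\infty e^{iv}v^{-\alpha-1}dv$ we obtain $u\varphi'(u)=\alpha(\varphi(u)-e^{iu})$ and $|\varphi(u)|\le2\alpha/u$. The integral of $(\varphi^j\bar\varphi^{j'})'$ over $(0,\infty)$ is $-1$, which is real. Hence
\[
\Im\int_0^\infty\varphi^j\bar\varphi^{j'}\Big[j\Big(1-\frac{e^{iu}}\varphi\Big)+j'\Big(1-\frac{e^{-iu}}{\bar\varphi}\Big)\Big]\frac{du}u=0,
\]
where the denominators cancel against the prefactor. We express $\gamma$ and $\delta$ by \eqref{eq:inv}, and subtract $2/\pi$ times this identity from $\gamma$:
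\begin{align}
\gamma(j,j')&=\frac2\pi\Im\int_0^\infty\varphi^j\bar\varphi^{j'}(j\chi+j'\bar\chi)\,\frac{du}u,\qquad \chi=\frac{(1-\varphi)^2+e^{iu}-1}{\varphi},\label{eq:gam}\\
\delta(j,j')&=\frac8\pi\Im\int_0^\infty\varphi^j\bar\varphi^{j'}(\Im\varphi)^2\,\frac{du}u.\label{eq:del}
\end{align}
For any fixed $u_0>0$, the range $u>u_0$ contributes an amount exponentially small in $N$. For $\alpha<1$, the two parts of $\chi$ have orders $u^{2\alpha}$ and $u$ near zero. This is the source of the threshold $1/2$.

\medskip\noindent\emph{Step 2: $\alpha<1$.}
Let $C=\Gamma(1-\alpha)$, $\beta=\pi\alpha/2$ and $\omega=e^{-i\beta}$. As $u\downarrow0$, we have $1-\varphi(u)\sim C\omega u^\alpha$. Therefore $|\varphi(u)|\le e^{-cu^\alpha}$ for small $u$, and
\[
\chi=(1+o(1))\,C^2\omega^2u^{2\alpha}+(1+o(1))\,iu,\qquad(\Im\varphi)^2\sim C^2u^{2\alpha}\sin^2\beta.
\]
Substitute $v=NCu^\alpha$. Then $\varphi^j\bar\varphi^{j'}=e^{-vW}+o(1)$ for bounded $v$, where
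\[
W=q\omega+(1-q)\bar\omega=\cos\beta-iy\sin\beta,
\]
and $|\varphi^j\bar\varphi^{j'}|\le e^{-cv}$ as long as $u$ is small. We apply dominated convergence to \eqref{eq:gam} and \eqref{eq:del}, using $\int_0^\infty v^{s-1}e^{-vW}dv=\Gamma(s)W^{-s}$ for $s=2$ and $s=1/\alpha$, together with $q\omega^2+(1-q)\bar\omega^2=W^2-(1-y^2)\sin^2\beta$. This gives
\[
\gamma(j,j')=(a+o(1))N^{1-1/\alpha}-\frac{b+o(1)}N,\qquad q(1-q)\,\delta(j,j')=\frac{b+o(1)}{N^2},
\]
where
\[
a=\frac{2y}\pi\,\Gamma\Big(1+\frac1\alpha\Big)C^{-1/\alpha}\,\Re W^{-1/\alpha},\qquad b=\frac2{\pi\alpha}(1-y^2)\sin^2\!\beta\;\Im W^{-2}.
\]
Since $-\beta<\arg W<0$, both $a$ and $b$ are positive continuous functions of $q\in\mathcal I$. By Lemma~\ref{lem:step},
\begin{equation}\label{eq:inc}
\Delta_m=(a+o(1))\,N^{-1/\alpha}-b\,nN^{-3}+o(N^{-2}).
\end{equation}
For $\alpha=1/2$ we have $C^2=\pi$ and $\Re W^{-2}/\Im W^{-2}=(1-y^2)/(2y)$, so that $a=b/\pi$.

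\medskip\noindent\emph{Step 3: $\alpha=1$.}
Now $|1-\varphi(u)|=O(u\log(1/u))$ and $\Re(1-\varphi(u))\sim\pi u/2$. For small $u$, therefore, $|\varphi(u)|\le e^{-cu}$ and $\chi=iu+O(u^2\log^2u)$. Fourier inversion gives $\Re\int_0^\infty\varphi^j\bar\varphi^{j'}du=\pi f_Z(0)$. Hence
\[
\gamma(j,j')=2(j-j')f_Z(0)+O(N^{-1}\log^2N),\qquad\delta(j,j')=O(N^{-2}\log^2N).
\]
By the weak law of large numbers for truncated variables, $S_j/(j\log j)\to1$ in probability. Also $X^*/(N\log N)\to0$ in probability. So $X^*\le Y\le2N\log N$ with probability tending to one, and \eqref{eq:dens} gives $f_Z(0)\ge c/(N\log^2N)$. By Lemma~\ref{lem:step}, $\Delta_m\ge c/(N\log^2N)$ for large $n$.

\medskip\noindent\emph{Step 4: $\alpha>1$.}
Let $\mu=\E X$ and $d=y\mu N$, and choose $\eta\in(0,1)$ with $(1-\eta)^{-\alpha}<\alpha$. We claim that
\begin{equation}\label{eq:local}
\sup_{z\le(1-\eta)d}f_Z(z)=O(N^{-\alpha}),\qquad f_Z(z)=(1+o(1))\,j'f(d)\quad\text{for each fixed }z.
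\end{equation}
Fix a small $\varepsilon>0$. On the event $Y-z\ge\varepsilon N$ we have $f(Y-z)=O(N^{-\alpha-1})$. Moreover, $Y/d\to1$ and $X^*/N\to0$ in probability. By bounded convergence, this event contributes to \eqref{eq:dens} a term that satisfies both statements in \eqref{eq:local}.

The remaining contribution is at most $\alpha N\Pr[X^*\le\varepsilon N,\ Y\le(1-\eta)d+\varepsilon N]$. There is a $c_0>0$, independent of the small $\varepsilon$, such that for large $N$ this event implies either $S_j\le j\mu-c_0N$, or
\begin{equation}\label{eq:bad}
S'_{j'-1}\ge(j'-1)\mu+c_0N\quad\text{and}\quad X^*\le\varepsilon N.
\end{equation}
The first alternative has exponentially small probability, by Chernoff's bound for nonnegative variables. For the second, fix $1<\kappa<\min(\alpha,2)$ and put $t=(\kappa-1)\log N/(\varepsilon N)$. Since $(e^v-1-v)/v^\kappa$ is increasing for $v>0$,
\[
\E[e^{tX};X\le\varepsilon N]\le1+t\mu+e^{t\varepsilon N}(\varepsilon N)^{-\kappa}\,\E X^\kappa\le\exp\big(t\mu+O(1/N)\big).
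\]
So \eqref{eq:bad} has probability $O(N^{-(\kappa-1)c_0/\varepsilon})$, which is $o(N^{-\alpha-1})$ for small $\varepsilon$. This proves \eqref{eq:local}.

Given $J_m=j$, the next delegator changes the expected sign by
\[
2q\,\E[\bar F(-Z);Z<0]-2(1-q)\,\E[\bar F(Z);Z>0].
\]
We use \eqref{eq:local}, dominated convergence and $\int_0^\infty\bar F=\mu$. The first expectation is $(\mu+o(1))j'f(d)$. The second, split at $Z=(1-\eta)d$, is at most $(\mu+o(1))j'f(d)+((1-\eta)d)^{-\alpha}$. Since $y\mu j'f(d)\sim\alpha(1-q)d^{-\alpha}$, for large $n$
\[
\Delta_m\ge2(1-q)\,d^{-\alpha}\big[\alpha-(1-\eta)^{-\alpha}+o(1)\big]\ge cN^{-\alpha}.
\]

\medskip\noindent\emph{Step 5: summation.}
If $\alpha>1/2$, Steps 2--4 give $\Delta_m\ge cN^{-\max(2,\alpha)}$ for large $n$ and all $m\ge0$. Hence $\rho_m-\rho_0\ge cn^{-\max(2,\alpha)}$ for all $m\ge1$.

If $\alpha\le1/2$, put $\lambda=\frac1n-\frac1{n+m}$, which is at least $\frac1{2n^2}$ for $m\ge1$. Comparison with integrals gives, uniformly in $m$,
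\[
\sum_{t=n}^{n+m-1}t^{-2}=(1+o(1))\lambda,\qquad\sum_{t=n}^{n+m-1}nt^{-3}\ge\frac12\Big(\frac1n-\frac n{(n+m)^2}\Big)\ge\frac\lambda2.
\]
The first term in \eqref{eq:inc} is $o(N^{-2})$ for $\alpha<1/2$, and $(b/\pi+o(1))N^{-2}$ for $\alpha=1/2$. In both cases, for large $n$,
\[
\rho_m-\rho_0\le\Big(\frac b\pi-\frac b2+o(1)\Big)\lambda\le-cn^{-2}.
\]

These bounds hold whenever $k/n\in\mathcal I$. The other values of $k$ have total probability at most $2e^{-cn}$, and $|\rho_m-\rho_0|\le2$. The theorem now follows from \eqref{eq:P}.\qed
\end{proof}

Summing \eqref{eq:inc} also gives the size of the effect for large $n$. For $\alpha\le1/2$, the loss is of order $m/(n(n+m))$, so it is at most of order $1/n$. For $1/2<\alpha<1$, the gain is of order $n^{1-1/\alpha}-(n+m)^{1-1/\alpha}$. The theorem makes no claim when $\alpha$ or $p$ varies with $n$, and so it does not conflict with the \emph{EW} result.

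\section{Conclusions and Open Questions}\label{sec:concl}

We have asked where the boundary between harmful and beneficial delegation lies when voters and delegators draw their stakes from the same distribution. Within this model, we reach three conclusions.
\begin{enumerate}
\item Communities in which a single delegation is exactly neutral exist. Among regular stake distributions, they are the exponential and Mittag-Leffler ones.
\item The likelihood of a dominant voter does not determine who gains. In the Linnik family, the first delegation helps or hurts according to the shape parameter alone.
\item In large communities with Pareto stakes and a fixed level of support, delegation benefits the majority unless the tail index is at most $1/2$. The number of delegators does not change this answer.
\end{enumerate}

Several questions remain. We do not know whether Theorem~\ref{thm:neutral} holds for all distributions with infinite mean. In Theorem~\ref{thm:linnik}(iii), we have not shown that $P_m-P_0$ changes sign only once. Finally, our proof of Theorem~\ref{thm:pareto} gives no explicit $n_0$, which would be needed to apply it to a particular protocol.

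\appendix
\bigskip
\noindent\textbf{Table of Notations}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|p{10.5cm}|}
\hline
\textbf{Notation} & \textbf{Description}\\ \hline
$n,\ m,\ N$ & Numbers of voters and of delegators, and their sum\\ \hline
$F,\ L,\ \varphi$ & Stake distribution, its Laplace transform and its characteristic function\\ \hline
$F_{\alpha,\theta}$ & Positive Linnik law (Mittag-Leffler for $\theta=1$, stable for $\theta=\infty$)\\ \hline
$P_m$ & Probability that $A$ wins when $m$ agents delegate\\ \hline
$q,\ J_m$ & Share of $A$-voters, and number of stakes cast for $A$\\ \hline
$\rho(k,l)$ & Expected sign of the margin of $k$ stakes over $l$ stakes\\ \hline
$\rho_m(k,l)$ & The same quantity after $m$ delegations\\ \hline
$\gamma(k,l)$ & Effect of one delegation on $\rho$, multiplied by $k+l$\\ \hline
$\delta(k,l)$ & Minus the second difference of $\rho$ at a fixed number of stakes\\ \hline
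\end{tabular}
\end{center}

\end{document}
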